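# Cross-Validation and Minimal Penalties in Arbitrary Orthonormal Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

To estimate a density $s$ by an expansion in an orthonormal system $\{\varphi_\lambda\}$, one must decide where to stop the series. A standard rule is the unbiased cross-validation of Rudemo (1982). Birgé & Massart (1997) identified it as the case $K=2$ of penalized projection estimation with the random penalty

$$\mathrm{pen}(m)=\frac{K}{n(n+1)}\sum_{i=1}^n\sum_{\lambda\le m}\varphi_\lambda^2(X_i).\tag{1}$$

They bounded every moment of the loss as soon as $K$ exceeds a universal constant, which they conjectured to be 1. Their theorem requires the competing dimensions $m$ to satisfy

$$\Big\|\sum_{\lambda\le m}\varphi_\lambda^2\Big\|_\infty\le\Phi^2m,\qquad \int\sum_{\lambda\le m}\varphi_\lambda^2\,s\,d\mu\ge am,\qquad m=O(n).\tag{2}$$

The value 1 has since been confirmed under conditions of this kind (Massart 2007, Theorem 7.6; Lerasle 2012).

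None of the conditions (2) enters the definition of the estimator. We ask how large $K$ must be when all three are dropped. The answer depends on the moment considered. For bounded densities, *an oracle inequality for the $q$-th moment of the $\mathbb L^2$ error holds in every orthonormal system if and only if*

$$K>1+\lfloor q/2\rfloor .$$

The conjectured constant therefore remains correct for $q<2$. For the quadratic risk the critical constant is 2. Cross-validation lies exactly on this boundary, and its risk can be infinite. In probability, however, it satisfies an oracle inequality with leading constant $1+\varepsilon$ in every system, and we find the exact order of the remainder. It follows that, when $\mu$ has no atoms, cross-validation over all dimensions is consistent in every orthonormal basis and for every square integrable density.

The asymptotic optimality of cross-validation was proved by Stone (1984) for kernels and by Hall (1987) for classical series. The nonasymptotic results of Lerasle (2012), Celisse (2014) and Arlot & Lerasle (2016) all rest on a control of the supremum norm on the sieves. The closest to ours is Theorem 5 of Arlot & Lerasle (2016). It treats a bounded $s$ and a finite nested family $\mathcal M$ with $\|\sum_{\lambda\le m}\varphi_\lambda^2\|_\infty\le n$, and its remainder contains the term $\varepsilon^{-3}\log^2|\mathcal M|/n$. We remove both restrictions on the family. At a fixed confidence level our remainder is of order $\varepsilon^{-1}\log^2(e/\varepsilon)\|s\|_\infty/n$. The tails become polynomial instead of exponential, and we show that they must. Birgé (2014) also allows arbitrary models, but he uses nonconstructive estimators based on tests, and his bounds involve $\|s\|_\infty m/n$ in place of the true variance.

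Several ideas are borrowed. That an ordering of the estimators can replace a bound on their number is due, in regression, to Kneip (1994). Baraud (2000) has moment bounds whose order is limited by the integrability of the noise; here the limit comes from $K$. Our random splitting of the sample comes from decoupling theory (de la Peña & Montgomery-Smith 1995; de la Peña & Giné 1999). We also use the Rademacher–Menshov argument, the Hilbert matrix form of Menshov's counterexample, and Schur's extension of a family of functions to an orthonormal system (see Kashin & Saakyan 1989).

## 2 The statistical framework

### 2.1 The sieves and the estimators

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $s\in\mathbb L^2(\mu)$, where $\mu$ is $\sigma$-finite. The norm of $\mathbb L^2(\mu)$ is $\|\cdot\|$, and $\nu_n(t)=n^{-1}\sum_it(X_i)-\int ts\,d\mu$.

Let $\{\varphi_\lambda\}_{\lambda\ge1}$ be a finite or infinite orthonormal system, $S_m$ the span of its first $m$ elements, and $\mathcal M$ a nonempty set of candidate dimensions. Every nested family of finite-dimensional linear sieves has this form. The system and $\mathcal M$ may depend on $n$. Put

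$$\beta_\lambda=\int\varphi_\lambda s\,d\mu,\qquad s_m=\sum_{\lambda\le m}\beta_\lambda\varphi_\lambda,\qquad \hat s_m=\sum_{\lambda\le m}\Big(\frac1n\sum_{i=1}^n\varphi_\lambda(X_i)\Big)\varphi_\lambda,$$

and $\ell(m)=\|\hat s_m-s\|^2$. The penalized projection estimator is $\tilde s=\hat s_{\tilde m}$, where $\tilde m$ is any measurable minimizer over $\mathcal M$ of

$$\mathrm{crit}(m)=-\|\hat s_m\|^2+\mathrm{pen}(m),$$

with the penalty (1). Statements about $\tilde s$ presuppose that the minimum is almost surely attained. This is automatic for finite $\mathcal M$, and we verify it for the infinite families of Section 5. We write $K_n=Kn/(n+1)$.

### 2.2 The associated sequences

For real sequences let $\langle u,w\rangle_m=\sum_{\lambda\le m}u_\lambda w_\lambda$ and $|u|_m^2=\langle u,u\rangle_m$. The subscript is omitted for the full sum. Set

$$Y_i=(\varphi_\lambda(X_i)-\beta_\lambda)_{\lambda\ge1},\qquad Z=\sum_{i=1}^nY_i,\qquad Q_m=\sum_{i=1}^n|Y_i|_m^2 .$$

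Then $\ell(m)=\|s-s_m\|^2+|Z|_m^2/n^2$ and $\mathrm{pen}(m)=K_nn^{-2}\sum_i|\beta+Y_i|_m^2$. By the triangle inequality,

$$\Big|\sqrt{\mathrm{pen}(m)/K_n}-\sqrt{Q_m}/n\Big|\le\|s\|/\sqrt n.\tag{3}$$

Boundedness of $s$ will be used only through

$$\int t^2s\,d\mu\le\|s\|_\infty\|t\|^2\qquad\text{and}\qquad\|s\|^2\le\|s\|_\infty.\tag{4}$$

The following expansion of the cross-validation criterion is standard.

**Lemma 1** *When $K=2$, $\tilde m$ minimizes*

$$\ell(m)+2\nu_n(s-s_m)-2U_m,\qquad\textit{where}\quad U_m=\frac{|Z|_m^2-Q_m}{n(n-1)}.$$

*Proof:* We have

$$\begin{aligned}\frac{n+1}{n-1}\,\mathrm{crit}(m)&=|\beta+Z/n|_m^2-\frac2{n(n-1)}\sum_{i\ne j}\langle\beta+Y_i,\beta+Y_j\rangle_m\\&=\ell(m)-\|s\|^2-2\nu_n(s_m)-2U_m .\end{aligned}$$

Add $\|s\|^2+2\nu_n(s)$, which does not depend on $m$. □

## 3 Presentation of the results

The letter $\kappa$ denotes positive universal constants. The letters $C,c$ denote positive constants depending only on $K$ and on the exponents $q,r$. Their values may change from line to line. We put

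$$h(\varepsilon)=\varepsilon^{-1}\log^2(e/\varepsilon),\qquad 0<\varepsilon\le1.$$

### 3.1 Adaptation in any system

For $K>2$, $n>2/(K-2)$ and bounded $s$, Theorem 2 below gives

$$\mathbb E\|\tilde s-s\|^2\le C\inf_{m\in\mathcal M}\Big[\|s-s_m\|^2+\frac1n\sum_{\lambda\le m}\mathrm{Var}\,\varphi_\lambda(X_1)+\frac{\|s\|_\infty}n\Big].$$

With $\mathcal M=\{1,\dots,n\}$, the quadratic risk is thus $O(n^{-2\alpha/(2\alpha+1)})$ whenever $\|s-s_m\|=O(m^{-\alpha})$. Neither $\alpha$ nor $\|s\|_\infty$ has to be known. This applies, for example, to Hermite polynomials under a Gaussian measure, although these functions are unbounded. For $K\le2$ no such constant $C$ exists.

### 3.2 A fixed basis

**Proposition 1** *Let $\mu$ have no atoms, let $\{\varphi_\lambda\}$ be any fixed orthonormal basis of $\mathbb L^2(\mu)$, and let $\mathcal M=\mathbb N$.*

(i) *If $K>1$, then $\|\tilde s-s\|\to0$ in probability for every density $s\in\mathbb L^2(\mu)$.*

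(ii) *If $K=2$, and $s$ is bounded and belongs to no $S_m$, then*
$$\frac{\|\tilde s-s\|^2}{\inf_m\|\hat s_m-s\|^2}\to1\quad\textit{in probability.}$$

### 3.3 Idea of the proofs

The usual argument shows that $|Z|_m^2$ and $Q_m$ are both close to their common expectation. In a general system this can fail for both. We show that they nevertheless stay close to each other.

Split the sample at random into a fixed number of groups. By (4), the sums over two groups are nearly orthogonal for all $m$ at once, up to an additive error $xn\|s\|_\infty$, except with probability $O(1/x)$. This remains true conditionally on either sum. For the ratio $|Z|_m^2/Q_m$ to exceed an integer $r$ substantially, at least $r+1$ groups must be connected by such exceptions. That takes $r$ exceptions, and so has probability $O(x^{-r})$.

## 4 The theorems

### 4.1 A self-normalized inequality for $\chi^2$ statistics

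The next theorem plays the role that Talagrand's inequality has in earlier work. It involves second moments only.

**Theorem 1** *Let $Y_1,\dots,Y_n$ be independent centered random sequences such that, for some $v>0$,*
$$\sum_{i=1}^n\mathbb E\langle Y_i,u\rangle^2\le v|u|^2\quad\textit{for all finitely supported }u.$$
*Let $Z=\sum_iY_i$, $Q_m=\sum_i|Y_i|_m^2$ and $x>0$.*

(i) *For $0<\varepsilon\le1$, the variable*
$$\xi=\sup_{m\ge0}\Big[\big||Z|_m^2-Q_m\big|-\varepsilon\big(|Z|_m^2+Q_m\big)\Big]$$
*satisfies $\mathbb P[\xi>x]\le\kappa h(\varepsilon)v/x$. If the sequences have length $N$, then $\mathbb E\xi\le\kappa h(\varepsilon)v\log(2+N)$.*

(ii) *For every integer $r\ge1$ and every $K>r$,*
$$\mathbb P\Big[\sup_{m\ge0}\big(|Z|_m^2-KQ_m\big)>x\Big]\le C(v/x)^r.$$

By (4), the theorem applies to the sequences of Section 2.2 with $v=n\|s\|_\infty$.

### 4.2 The minimal penalty

**Theorem 2** *Let $r\ge1$ be an integer, $K>r$ and $n>r/(K-r)$. For every system, every $\mathcal M$, every bounded density $s$, every $m\in\mathcal M$ and every $x>0$,*

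$$\mathbb P\Big[\|\tilde s-s\|^2>C\Big(\|\hat s_m-s\|^2+\mathrm{pen}(m)+\frac{x\|s\|_\infty}n\Big)\Big]\le x^{-r}.\tag{5}$$

*Moreover, for $1\le q<2r$,*

$$\mathbb E\|\tilde s-s\|^q\le C\Big[\inf_{m\in\mathcal M}\mathbb E\|\hat s_m-s\|^q+\Big(\frac{\|s\|_\infty}n\Big)^{q/2}\Big].\tag{6}$$

*Conversely, let $q\ge1$ and $0<K\le1+\lfloor q/2\rfloor\le n$. Then no finite $C$, even one depending on $n$, makes (6) true for the uniform density on $[0,1]$ and all finite nested families.*

The smallest integer $r$ with $q<2r$ is $1+\lfloor q/2\rfloor$, so the two parts match.

### 4.3 Cross-validation

**Theorem 3** *Let $K=2$. For every $n\ge2$, every system, every $\mathcal M$, every bounded density $s$, $0<\varepsilon\le1$ and $x>0$,*

$$\mathbb P\Big[\|\tilde s-s\|^2>(1+\varepsilon)\inf_{m\in\mathcal M}\|\hat s_m-s\|^2+\frac{x\|s\|_\infty}n\Big]\le\frac{\kappa h(\varepsilon)}x.\tag{7}$$

*If no element of $\mathcal M$ exceeds $N$, then*

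$$\mathbb E\|\tilde s-s\|^2\le(1+\varepsilon)\,\mathbb E\inf_{m\in\mathcal M}\|\hat s_m-s\|^2+\kappa h(\varepsilon)\frac{\|s\|_\infty\log(n+N)}n.\tag{8}$$

**Remarks**

- Inequality (7) is optimal jointly in $\varepsilon$ and $x$, including the squared logarithm (Example 4). The factor $\log(n+N)$ in (8) has the right order when $N\ge n$ (Example 2).
- The theorem of Birgé & Massart (1997) allows unbounded densities under (2), so it is not contained in ours. For unbounded densities we prove only Proposition 1(i).

## 5 Examples

### 5.1 Complete systems

**Example 1** We consider the setting of Section 3.2.

*Proof of Proposition 1:* First, $\sum_\lambda\varphi_\lambda^2=\infty$ almost everywhere. Otherwise this sum would be bounded on a set $A$ with $0<\mu(A)<\infty$, and multiplication by $\mathbb I_A$ would be a Hilbert–Schmidt operator. But it is a projection of infinite rank. Hence $\mathrm{pen}(m)\to\infty$ almost surely as $m\to\infty$.

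Let $n$ be large enough that $K_n>1$, and fix $1<K'<K_n$. For bounded $s$, Theorem 1(ii) and (3) show that, almost surely,
$$\|\hat s_m\|\le\|s\|+|Z|_m/n\le\sqrt{(K'/K_n)\,\mathrm{pen}(m)}+O(1)\qquad(m\to\infty).$$
Thus $\mathrm{crit}(m)\to\infty$ and the minimum is attained. The same follows for unbounded $s$ by conditioning on $\max_is(X_i)\le b$ and letting $b\to\infty$.

(i) Since $\mathbb E\,s(X_1)=\|s\|^2<\infty$, we can choose $b_n\to\infty$ with $b_n/n\to0$ and $n\mathbb P[s(X_1)>b_n]\to0$. The event $\{\max_is(X_i)\le b_n\}$ has probability tending to 1. Conditionally on it, the sample is i.i.d. with a density $s^{(n)}$ proportional to $s\mathbb I_{\{s\le b_n\}}$. We have $\|s^{(n)}-s\|\to0$ and $\|s^{(n)}\|_\infty/n\to0$. By (4), for fixed $m$,
$$\|\hat s_m-s^{(n)}\|^2+\mathrm{pen}(m)\to\|s-s_m\|^2\quad\text{in probability.}$$
Apply (5) to $s^{(n)}$ with $r=1$. The conclusion follows because $m$ and $x$ can be taken arbitrarily large.

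(ii) By (7), it suffices to show that $n\inf_m\ell(m)\to\infty$ in probability. For fixed $M$,
$$n\inf_m\ell(m)\ge\min\big(n\|s-s_M\|^2,\ |Z|_M^2/n\big).$$
The first term tends to infinity. The second converges in law to the squared norm of a Gaussian vector. This limit has mean $V_M=\sum_{\lambda\le M}\mathrm{Var}\,\varphi_\lambda(X_1)$ and, by (4), variance at most $2\|s\|_\infty V_M$. Since $\sum_\lambda\varphi_\lambda^2=\infty$, we have $V_M\to\infty$, and Chebyshev's inequality concludes. □

### 5.2 Haar functions on a short interval

Here $\mu$ is Lebesgue measure on $[0,1]$, $s=1$, $A=[0,1/n)$ and $\varphi_1=1$. Thus $\hat s_1=s$. For $j\ge0$ there are $2^j$ Haar functions of generation $j$ on $A$. Each takes the values $\pm\sqrt{n2^j}$ on the two halves of a dyadic subinterval of $A$ of length $2^{-j}/n$, and vanishes elsewhere.

**Example 2 (The integer thresholds)** After $\varphi_1$, list the Haar functions of $A$ generation by generation, and take $\mathcal M=\{1,2,4,\dots,2^J\}$.

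**Proposition 2** *If $r$ is an integer and $0<K\le r\le n$, then for $1\le j\le J$,*
$$\mathbb P\Big[\|\tilde s-s\|^2\ge\frac{r^2(2^j-1)}n\Big]\ge e^{-1}r^{-r}2^{-j(r-1)}.$$

*Proof:* Exactly $r$ observations fall in $A$ with probability
$$\binom nrn^{-r}(1-1/n)^{n-r}\ge e^{-1}r^{-r}.$$
Given this, they share a dyadic subinterval of length $2^{-j}/n$ with probability $2^{-j(r-1)}$. In that case, for each generation $i<j$, a single Haar function is nonzero at these points, and it takes the same value at all of them. Hence
$$\mathrm{crit}(2^{i+1})-\mathrm{crit}(2^i)=(K_nr-r^2)2^i/n<0,$$
so $\tilde m\ge2^j$. There is no bias, and therefore $\ell(\tilde m)\ge\ell(2^j)=r^2(2^j-1)/n$. □

Summing over $j$ gives

$$\mathbb E\|\tilde s-s\|^q\ge c\,n^{-q/2}\sum_{j=1}^J2^{j(q/2-r+1)}.$$

For $r=1+\lfloor q/2\rfloor$ the sum is at least $J$, whereas the right side of (6) equals $Cn^{-q/2}$. This proves the converse part of Theorem 2. Proposition 2, with $r+1$ in place of $r$, also shows that the exponent in (5) cannot be improved when $r<K\le r+1$.

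For cross-validation, take $r=2$ and $N=2^J$. Then

$$\mathbb E\|\tilde s-s\|^2\ge\sum_{j=1}^J\frac{4\cdot2^{j-1}}n\cdot\frac{2^{-j}}{4e}=\frac{\log_2N}{2en}.$$

When $J=\infty$ the minimum is still attained, because the criterion is nondecreasing once the observations in $A$ are separated. The risk of cross-validation is then infinite, although one of the candidates has no error.

**Example 3 (A deterministic penalty)** The randomness of (1) is essential: $K$ times the exact variance does not work for any $K\ge1$.

Let $\varphi_2,\dots,\varphi_{N+1}$ be the $N=2^j$ Haar functions of one generation, and let $\mathcal M=\{1,\dots,N+1\}$. Use the penalty $K\,\mathbb E\|\hat s_m-s_m\|^2=K(m-1)/n$. With probability at least $e^{-1}$, exactly one observation falls in $A$. It then lies in the support of $\varphi_{\omega+1}$, with $\omega$ uniform on $\{1,\dots,N\}$. If $K\omega<N$, the dimension $\omega+1$ is selected. Hence
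$$\mathbb P\big[\|\tilde s-s\|^2=N/n\big]\ge e^{-1}(1/K-1/N),$$
and $N$ is arbitrarily large.

### 5.3 A system of Menshov type

**Example 4** We show that the right side of (7) is attained.

**Proposition 3** *Let $K=2$, $0<\varepsilon\le1/6600$, $x\ge h(\varepsilon)$ and $s=\mathbb I_{[0,1]}$. For all large $n$ there is a finite nested family in $\mathbb L^2([0,2])$ for which the probability in (7) is at least $\kappa h(\varepsilon)/x$.*

*Proof:* Put
$$J=\lfloor1/(120\varepsilon)\rfloor\ge55,\qquad\theta=\log J\ge4,\qquad\tau=\theta\sqrt J,\qquad\rho=\frac{J\theta^2}{40x}\le1 .$$

We first define a random vector $\zeta$ made of $2J$ blocks of length $d+1$, where $d\ge4(\tau^2+\theta^2/10)$. Let $\omega$ be uniform on $\{J+1,\dots,2J\}$ and let $\sigma$ be an independent random sign. The first coordinate of block $j$ is
$$\psi_j=\frac{\sigma\sqrt J}{2\pi(\omega-j+1/2)}.$$
All other coordinates are further independent random signs multiplied by $((\tau^2+\theta^2/10)/d)^{1/2}$.

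The numbers $1/(k+1/2)$, $k\in\mathbb Z$, are the Fourier coefficients on $[0,1]$ of $i\pi e^{-i\pi t}$, a function of modulus $\pi$. By Parseval's identity their squares sum to $\pi^2$, and convolution with them has norm $\pi$ on $\ell^2(\mathbb Z)$. Consequently $\sum_j\psi_j^2\le J/4$, and $\zeta$ is centered with covariance matrix $\Gamma\le I/4$.

Let the vector $\beta$ equal $\tau/\sqrt{\rho n}$ at the first coordinate of each block and $0$ elsewhere. Take $n$ so large that $|\beta|^2\le1/2$. Realize $\zeta$ as a function on $A=[0,\rho/n)$ endowed with the uniform distribution. Define a vector of functions by
$$\varphi=\beta+\sqrt{n/\rho}\;\zeta\,\mathbb I_A\ \text{ on }[0,1],\qquad\varphi=(I-\beta\beta^{\mathsf T}-\Gamma)^{1/2}f\ \text{ on }(1,2],$$
where the coordinates of $f$ are orthonormal in $\mathbb L^2((1,2])$. The coordinates of $\varphi$ are then orthonormal on $[0,2]$, and $\int\varphi s=\beta$. Place at their head the function
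$$\varphi_0=\frac{s-\langle\beta,\varphi\rangle}{\sqrt{1-|\beta|^2}}.$$
For $0\le j\le2J$, the $j$-th sieve is spanned by $\varphi_0$ and the first $j$ blocks.

With probability at least $\rho/(2e)$, exactly one observation falls in $A$ and $\sigma=1$ at that point. We work on this event and evaluate $\zeta$ at that point. Only one $Y_i$ is nonzero, so all the $U_m$ vanish, and $\nu_n(\varphi)=\zeta/\sqrt{\rho n}$. Let $\mathcal L_j$ be $\rho n$ times the loss on the $j$-th sieve. Then
$$\mathcal L_0=2J\tau^2+\frac{\langle\beta,\zeta\rangle^2}{1-|\beta|^2}\le2J^2\theta^2+\frac J4\le3J^2\theta^2,\qquad\mathcal L_j-\mathcal L_0=\frac{j\theta^2}{10}+\sum_{i\le j}\psi_i^2 .$$

By Lemma 1, the selected index $\tilde\jmath$ minimizes $H_j=\mathcal L_j-\mathcal L_0-2\tau\sum_{i\le j}\psi_i$. For $j\le J/2$ we have $\sum_{i\le j}\psi_i\le\sqrt J/(2\pi)$, so $H_j\ge-J\theta/\pi$. On the other hand $\sum_{i\le\omega}\psi_i\ge\theta\sqrt J/(2\pi)$, and since $\theta\ge4$,
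$$H_\omega\le J\Big(\frac{\theta^2}5+\frac14-\frac{\theta^2}\pi\Big)<-\frac{J\theta}\pi .$$
Therefore $\tilde\jmath>J/2$, and
$$\mathcal L_{\tilde\jmath}-(1+\varepsilon)\mathcal L_0>\frac{J\theta^2}{20}-3\varepsilon J^2\theta^2\ge\frac{J\theta^2}{40}=\rho x.$$
So the event in (7) occurs. Finally, $\rho/(2e)\ge\kappa h(\varepsilon)/x$. □

## 6 Proofs

We use the maximal inequality of Lemma 2, which is proved independently in Section 7.

### 6.1 Proof of Theorem 1

By monotone convergence we may assume that the sequences have finite length $N$.

*Part (i).* Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of $Y=(Y_1,\dots,Y_n)$. Let $Z^\pm$ be the sum of those $Y_i$ with $\sigma_i=\pm1$, and let $R=Z^+-Z^-$. Define $\xi'$ as $\xi$, with $Q_m$ replaced by $|R|_m^2$. Then
$$\xi'=4\max_m\Big[|\langle Z^+,Z^-\rangle_m|-\frac\varepsilon2\big(|Z^+|_m^2+|Z^-|_m^2\big)\Big].$$

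Conditionally on the signs and on $Z^-$, Lemma 2 applies with $W=Z^+$ and $a=Z^-$. We have $h(\varepsilon/2)\le6h(\varepsilon)$ and $\mathbb E|Z^-|^2\le Nv$. Using the concavity of the logarithm, we obtain
$$\mathbb P[\xi'>x]\le\kappa h(\varepsilon)v/x,\qquad\mathbb E\xi'\le\kappa h(\varepsilon)v\log(2+N).\tag{9}$$

Now fix $Y$ and an index $m$ at which $\xi$ is attained. The function
$$g(z)=\big||Z|_m^2-z\big|-\varepsilon\big(|Z|_m^2+z\big)$$
is convex, with $\xi=g(Q_m)$ and $\xi'\ge g(|R|_m^2)$. Since $\mathbb E[\,|R|_m^2\mid Y]=Q_m$, Jensen's inequality gives $\mathbb E\xi\le\mathbb E\xi'$.

For the tail, note that $D=|R|_m^2-Q_m$ is a centered polynomial of degree two in the signs. With expectations taken over the signs, Bonami's (1970) inequality states that $\mathbb ED^4\le81(\mathbb ED^2)^2$. Hölder's inequality then gives $(\mathbb E|D|)^2\ge\mathbb ED^2/81$. As $\mathbb ED_+=\mathbb ED_-=\mathbb E|D|/2$, the Cauchy–Schwarz inequality shows that each of the events $\{D\ge0\}$ and $\{D\le0\}$ has probability at least $1/324$. By the convexity of $g$, we have $\xi'\ge\xi$ on one of these two events. Hence $\mathbb P[\xi>x]\le324\,\mathbb P[\xi'>x]$, and (9) concludes.

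*Part (ii).* For $r=1$, apply (i) with $\varepsilon=(K-1)/(K+1)$.

Let $r\ge2$. Choose an integer $L$ so large that $r'=r+2/L$ satisfies
$$r'<L\qquad\text{and}\qquad\frac{r'}{1-r'/L}\le K,$$
and put $\varepsilon=L^{-2}$. Assign each index $i$ to one of $L$ groups, uniformly and independently of everything else. Let $Z^j$ be the sum of the $Y_i$ in group $j$. Join two distinct groups $j,k$ by an edge if
$$\max_m\Big[|\langle Z^j,Z^k\rangle_m|-\varepsilon\big(|Z^j|_m^2+|Z^k|_m^2\big)\Big]>x.$$

Condition on the assignment, so that the $Z^j$ are independent. Fix a tree with $r$ edges whose vertices are groups. Let $j$ be a leaf, attached to $k$. Given all the sums except $Z^j$, the other edges of the tree are determined. By Lemma 2, the edge $\{j,k\}$ has conditional probability at most $144h(\varepsilon)v/x$. Removing leaves one at a time, we see that the whole tree is present with probability at most $(144h(\varepsilon)v/x)^r$. There are at most $L^{2r}$ such trees. Thus, outside an event of probability $C(v/x)^r$, every connected component has at most $r$ vertices.

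Suppose this is so, and expand $|\sum_jZ^j|_m^2$. Use the Cauchy–Schwarz inequality within each component and the absence of edges between components. For every $m$ this gives
$$|Z|_m^2\le(r+2\varepsilon L)\sum_j|Z^j|_m^2+L^2x.$$
Therefore the nonnegative variable
$$\eta=\max_{m\ge0}\Big[|Z|_m^2-r'\sum_j|Z^j|_m^2\Big]$$
satisfies $\mathbb P[\eta>y]\le C(v/y)^r$ for all $y>0$.

It remains to average over the assignment. Since
$$\mathbb E\Big[\sum_j|Z^j|_m^2\Bigm|Y\Big]=Q_m+\frac{|Z|_m^2-Q_m}L\le Q_m+\frac{|Z|_m^2}L,$$
we have, for every $m$,
$$(1-r'/L)\big(|Z|_m^2-KQ_m\big)\le(1-r'/L)|Z|_m^2-r'Q_m\le\mathbb E[\eta\mid Y].$$
Because $r\ge2$,
$$\mathbb P\big[\mathbb E[\eta\mid Y]>2y\big]\le\frac{\mathbb E(\eta-y)_+}y\le\frac Cy\int_y^\infty(v/u)^r\,du\le C(v/y)^r.\qquad\square$$

### 6.2 Proof of Theorem 2

The converse was proved in Example 2. For the direct part, let $K'$ be the value of $K_n$ at the smallest admissible $n$. Then $K_n\ge K'>r$. Put $K''=(r+K')/2$ and fix $m\in\mathcal M$. We use $\mathrm{crit}(\tilde m)\le\mathrm{crit}(m)$ in two ways.

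(a) If $\tilde m\le m$, it gives
$$\|\tilde s-\hat s_m\|^2=\|\hat s_m\|^2-\|\tilde s\|^2\le\mathrm{pen}(m).$$
Hence $\ell(\tilde m)\le2\ell(m)+2\,\mathrm{pen}(m)$.

(b) If $\tilde m>m$, let the subscript $I$ indicate summation over $m<\lambda\le\tilde m$. Then
$$K'\sum_i|\beta+Y_i|_I^2\le|n\beta+Z|_I^2 .$$
Since $|\beta|_I\le\|s-s_m\|$ and $K'>1$, the triangle inequality yields
$$\sqrt{Q_I}\le|Z|_I/\sqrt{K'}+2n\|s-s_m\|.$$
Apply Theorem 1(ii), with the constant $K''$, to the sequences obtained by deleting the first $m$ coordinates. It provides a variable $\eta\ge0$ such that
$$|Z|_I^2\le K''Q_I+\eta\qquad\text{and}\qquad\mathbb P[\eta>xn\|s\|_\infty]\le Cx^{-r}.$$
Combining the two bounds,
$$\big(1-\sqrt{K''/K'}\big)|Z|_I\le2n\sqrt{K''}\,\|s-s_m\|+\sqrt\eta .$$
Also $\ell(\tilde m)\le\ell(m)+|Z|_I^2/n^2$.

In both cases,
$$\ell(\tilde m)\le C\big[\ell(m)+\mathrm{pen}(m)+\eta/n^2\big].\tag{10}$$
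This proves (5).

For $q<2r$, integrating the tail gives $\mathbb E(\eta/n^2)^{q/2}\le C(\|s\|_\infty/n)^{q/2}$. For $q\ge1$, the Khintchine–Kahane and symmetrization inequalities (de la Peña & Giné 1999, Chapter 1) give
$$\mathbb EQ_m^{q/2}\le C\,\mathbb E\Big|\sum_i\sigma_iY_i\Big|_m^q\le2^qC\,\mathbb E|Z|_m^q .$$
By (3) and (4), it follows that
$$\mathbb E\,\mathrm{pen}(m)^{q/2}\le C\big[\mathbb E\,\ell(m)^{q/2}+(\|s\|_\infty/n)^{q/2}\big].$$
Now (6) follows from (10), since $m$ was arbitrary. □

### 6.3 Proof of Theorem 3

Put $\delta=\varepsilon/54$, so that $h(\delta)\le\kappa h(\varepsilon)$. We bound the two error terms of Lemma 1.

Let $\xi$ be the variable of Theorem 1(i) with parameter $\delta$. Since $Q_m\le|Z|_m^2+\big||Z|_m^2-Q_m\big|$ and $\delta\le1/2$, we have $\big||Z|_m^2-Q_m\big|\le4\delta|Z|_m^2+2\xi$. Therefore
$$|U_m|\le8\delta\,\ell(m)+4\xi/n^2\quad\text{for all }m.$$

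Next let
$$\Delta=\sup_m\big[|\nu_n(s-s_m)|-\delta\,\ell(m)\big]_+.$$
To control the supremum over $m\le M$, append to $\varphi_1,\dots,\varphi_M$ the normalization of $s-s_M$, if this function is not zero. Let $a$ be the vector of coefficients of $s$ in this finite system, and let $W$ be the vector of values of $\nu_n$ on it. The supremum is at most the variable $G'$ of Lemma 2 with parameter $\delta$. By (4) we may take $v=\|s\|_\infty/n$, and $|a|^2=\|s\|^2\le nv$. The bounds do not depend on $M$, so
$$\mathbb P\Big[\Delta>\frac{x\|s\|_\infty}n\Big]\le\frac{\kappa h(\varepsilon)}x,\qquad\mathbb E\Delta\le\kappa h(\varepsilon)\frac{\|s\|_\infty\log(2+n)}n.\tag{11}$$

For every $m$, the criterion of Lemma 1 thus differs from $\ell(m)$ by at most
$$(\varepsilon/3)\,\ell(m)+2\Delta+8\xi/n^2 .$$
Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ and $2/(1-\varepsilon/3)\le3$,
$$\ell(\tilde m)\le(1+\varepsilon)\inf_{m\in\mathcal M}\ell(m)+6\Delta+24\xi/n^2 .$$
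Both (7) and (8) follow from (11) and Theorem 1(i). For (8) one keeps only the first $N$ functions. □

## 7 A maximal inequality for orthogonal series

The Rademacher–Menshov inequality loses a logarithm of the number of terms. If we subtract a small multiple of the sum of squares of the variables, only a logarithm of that multiple is lost.

**Lemma 2** *Let $W$ be a random vector of $\mathbb R^N$ with $\mathbb E\langle W,u\rangle^2\le v|u|^2$ for all $u$. Let $a\in\mathbb R^N$ and $0<\varepsilon\le1$, and put*

$$G=\max_{0\le m\le N}\Big[|\langle W,a\rangle_m|-\varepsilon\big(|a|_m^2+|W|_m^2\big)\Big],$$

$$G'=\max_{0\le m\le N}\Big[|\langle W,a\rangle-\langle W,a\rangle_m|-\varepsilon\big(|a|^2-|a|_m^2+|W|_m^2\big)\Big]_+ .$$

*Then, for $x>0$,*

$$\mathbb P[G>x]\le\frac{144\,h(\varepsilon)v}x\min\Big(1,\frac{|a|^2}x\Big),\qquad\mathbb EG\le\kappa h(\varepsilon)v\log\Big(2+\frac{|a|^2}v\Big).$$

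*The same bounds hold for $G'$.*

*Proof:* Let $t_m=|a|_m^2$ and $T=|a|^2$. We may assume $T>0$. Define a path on $[0,T]$ by $a(t_m)=(a_1,\dots,a_m,0,\dots,0)$ and linear interpolation. For $u\le t$, the coordinates of $a(t)-a(u)$ have the form $\alpha_\lambda a_\lambda$, with $0\le\alpha_\lambda\le1$ and $\sum_\lambda\alpha_\lambda a_\lambda^2=t-u$. Hence $|a(t)-a(u)|^2\le t-u$.

For $G$, set $p(t)=a(t)$ and associate with $m$ the time $t=t_m$. For $G'$, set $p(t)=a-a(T-t)$ and associate with $m$ the time $t=T-t_m$. In both cases $p(0)=0$, $|p(t)-p(u)|^2\le|t-u|$, and the bracket of index $m$ equals
$$|\langle W,p(t)\rangle|-\varepsilon\big(t+|W|_m^2\big).\tag{12}$$

Let $k$ be the least integer with $2^{-k}\le\varepsilon^2/2$. Then $k+1\le3\log(e/\varepsilon)$. For $\tau\in\{T,T/2,T/4,\dots\}$ put
$$M(\tau)=\max_{0\le i\le2^k}\big|\langle W,p(i\tau2^{-k})\rangle\big|.$$
Each interval $[0,i\tau2^{-k}]$ is a union of dyadic subintervals of $[0,\tau]$, with at most one of each of the $k+1$ possible lengths. For a given length, the expected squared increments of $\langle W,p(\cdot)\rangle$ over all such subintervals sum to at most $v\tau$. The Cauchy–Schwarz inequality gives
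$$\mathbb EM(\tau)^2\le(k+1)^2v\tau.$$

Expression (12) is nonpositive if $t=0$. Otherwise choose $\tau$ with $\tau/2<t\le\tau$. Round $t$ to a multiple $t'$ of $\tau2^{-k}$, downwards for $G$ and upwards for $G'$. With this choice, $p(t)-p(t')$ is supported by the first $m$ coordinates. Its norm is at most $\sqrt{\tau2^{-k}}\le\varepsilon\sqrt t$, so
$$|\langle W,p(t)-p(t')\rangle|\le\varepsilon\sqrt t\,|W|_m\le\frac\varepsilon2\big(t+|W|_m^2\big).$$
Hence (12) is at most $M(\tau)-\varepsilon\tau/4$.

Put $y_j=\varepsilon T2^{-j}/4$. By Chebyshev's inequality, each of $\mathbb P[G>x]$ and $\mathbb P[G'>x]$ is at most
$$36\,h(\varepsilon)v\sum_{j\ge0}\frac{y_j}{(x+y_j)^2}.$$
The terms with $y_j\le x$ contribute at most $2/x$ to the sum, and so do those with $y_j>x$. The sum is also at most $2y_0/x^2\le4T/x^2$. This proves the tail bound. For the expectation, bound the tail by 1 on $(0,v]$ and integrate the tail bound over $(v,\infty)$. □
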